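# The Computational Price of Variance-Aware Pessimism in Offline Constrained Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhang, Yang and Wang (2021) bound the error of offline constrained multi-objective RL by an intrinsic uncertainty of order $N^{-1/2}$. With one objective, such bounds can be sharpened in polynomial time to scale with the return variance of an optimal policy, giving $\widetilde O(1/N)$ when that variance is zero. We show that with several objectives this sharpening is statistically possible but computationally hard. We consider tabular models with known costs, a regular constraint, and $N$ independent trajectories covering an optimal policy. Unless NP = RP, no polynomial-time learner has expected error $\mathrm{poly}(\text{model size})\cdot N^{-1/2-\epsilon}$, even if a deterministic Markov optimal policy has constant return. For learners that output mixtures of Markov policies, this holds with a single linear constraint.

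We also determine how time trades against data when a covered optimal policy, possibly history-dependent, has constant return. For horizon $H$, $D$ objectives, known coverage coefficient $\varsigma$, and $N$ above a polynomial threshold, time $\exp(\widetilde O(k))$ gives error $O(H\sqrt{D\varsigma/(kN)})$. Under randomized Gap-ETH, time $\exp(o(k))$ cannot improve this by more than a constant factor when $k\le\min\{H,D\}/12$.

## 1 Introduction

A constrained multi-objective Markov decision process (CMOMDP) asks for a policy whose expected cost vector lies in a target set and minimizes a convex preference function. In the offline setting, this policy must be learned from logged trajectories.

Wu et al. (2021) solve the problem by Pessimistic Dual Iteration (PEDI). They bound suboptimality and constraint violation by the *intrinsic uncertainty*, a sum of confidence widths along an optimal policy $\pi^*$. Under single-policy coverage, it has order $N^{-1/2}$. They also give a worst-case lower bound, inherited from the single-objective problem.

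For one objective, this worst-case bound can be improved. Bernstein-type pessimism charges each transition its standard deviation instead of its range (Yin and Wang, 2021). If $\pi^*$ has constant return, variance-aware methods achieve $\widetilde O(1/N)$, however noisy the other policies are. This suggests a question:

*How far can the intrinsic uncertainty of a CMOMDP be reduced when an optimal policy has no variance?*

The answer depends on running time. With several objectives, the learner may have to hit a specific value vector. A policy whose value is sensitive to the transition probabilities then misses by order $N^{-1/2}$. A learner that does better must have found an insensitive policy, and we show that such a policy can encode a solution to an NP-hard problem.

Our contributions are as follows. All concern tabular models with known costs and independent trajectories that cover $\pi^*$.

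- **The data suffice.** Robust planning attains a variance-aware bound, and hence $\widetilde O(1/N)$ at zero variance (Theorem 1). This benchmark adapts a known argument.
- **Polynomial time does not suffice.** Suppose NP ≠ RP. Efficient learners that output mixtures of Markov policies, as PEDI does, have worst-case error $\Omega(N^{-1/2})$ on zero-variance instances with one linear constraint (Theorem 2). When $D$ may grow, no efficient learner of any form improves the exponent $1/2$ with a polynomial prefactor (Corollary 1).
- **Time $\exp(\widetilde\Theta(k))$ is worth a factor $k$ in sample size.** We prove a lower bound under Gap-ETH and give an algorithm that matches its error up to a constant (Theorems 3 and 4, Corollary 2). Here the zero-variance policy may use history, coverage is known, $k\le\min\{H,D\}/12$, and $N$ exceeds a polynomial threshold.
- **Memory removes the barrier for fixed $D$.** With known coverage, the same algorithm attains $\widetilde O(1/N)$ at zero variance in polynomial time. Thus Markov policies can be harder to learn than policies with memory, even when a Markov policy is optimal.

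### 1.1 Related works

**Constrained and multi-objective RL.** PEDI combines the pessimism of Jin et al. (2021) with the dual method of Yu et al. (2021). Chen et al. (2022) give nearly matching worst-case bounds for offline constrained MDPs. Their lower bound, like that of Wu et al., is information-theoretic. By Theorem 1, no such argument can establish an $N^{-1/2}$ rate on our instances.

**Variance-aware bounds.** Yin and Wang (2021) and Wang et al. (2024) prove such bounds for one objective. Theorem 1 follows the Hellinger-distance approach of the latter. Zuo et al. (2026) study variance-dependent online regret under step-wise constraints, whereas our constraints concern the expected return.

**Hardness.** The closest earlier result is due to Mannor and Tsitsiklis (2011), who show that deciding whether a known MDP has a zero-variance policy is NP-hard. Our first construction modifies their 3SAT gadget. Their theorem does not give a learning lower bound, since a learner is judged only on its expected return and may output a high-variance policy. Our reduction works with the derivative of the expected return instead.

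Tradeoffs between time and samples go back at least to Decatur et al. (1999). Kane et al. (2022) prove a computational–statistical gap for RL with linear function approximation. Our models are explicit tables, in which finding an optimal policy is a convex program.

## 2 Preliminaries

### 2.1 Constrained multi-objective MDPs

A tabular CMOMDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state, unknown kernels $P_h$, and known costs $c_h(s,a)\in[0,1]^D$. Policies may be randomized and history-dependent. The return is $X=\sum_h c_h(s_h,a_h)$, and the value is $V^\pi=\mathbb E_\pi X$. Norms are Euclidean.

The preference $g$ is convex, nondecreasing and 1-Lipschitz. The target $\mathcal W^*\subseteq\mathbb R^D$ is a closed convex lower set. An optimal policy $\pi^*$, with value $V^*$, minimizes $g(V^\pi)$ subject to $V^\pi\in\mathcal W^*$. Define
$$\mathrm{SubOpt}(\pi)=g(V^\pi)-g(V^*),\qquad \mathrm{Violation}(\pi)=\mathrm{dist}(V^\pi,\mathcal W^*).$$

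**Assumption 1 (Regularity).** *For a known $\rho\ge2$, every policy satisfies $\mathrm{SubOpt}(\pi)\ge-\frac\rho2\mathrm{Violation}(\pi)$.*

Wu et al. derive this from their nonsingular-intersection condition, with $\rho=2/\sin\gamma_{\max}$ (their Lemma 4). Their analysis bounds
$$\mathrm{Err}(\pi)=f(V^\pi)-f(V^*),\qquad f=g+\rho\,\mathrm{dist}(\cdot,\mathcal W^*).$$
We use the same quantity. It dominates both $\mathrm{SubOpt}$ and $\frac\rho2\mathrm{Violation}$, and it is at most $1+\rho$ times the larger of suboptimality and violation.

### 2.2 Offline data and zero-variance instances

**Assumption 2 (Coverage).** *The dataset consists of $N\ge2$ independent trajectories of a Markov behavior policy with visitation measures $\mu_h$. The visitation measures of $\pi^*$ satisfy $\mu_h^*(s,a)\le\varsigma\mu_h(s,a)$.*

We write
$$\sigma^2=\mathbb E_{\pi^*}\|X-V^*\|^2,\qquad B=H\sqrt D,\qquad \iota=\log(8S^2AHN).$$

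**Definition 1 (Zero-variance instance).** *An instance has* zero variance *if Assumptions 1 and 2 hold for some optimal policy with $\sigma=0$. This policy is a* witness. *It is a* Markov witness *if it is deterministic and Markov.*

### 2.3 Model of computation

The learner receives the costs, $g$, $\mathcal W^*$, $\rho$, $\varsigma$ and the data. It has *running time* $T$ if, within $T$ steps, it outputs a randomized program that plays an episode within $T$ steps.

The output is a *Markov mixture* if the program draws a table $(h,s)\mapsto a$ before the episode and then follows it. This covers randomized Markov policies and the output of PEDI.

For a rational $\delta\in(0,1)$, $\mathrm{Gap3SAT}(m,\delta)$ is the following problem. Given a 3-CNF formula with $m$ clauses, decide whether it is satisfiable or every assignment violates at least $\delta m$ clauses. It is NP-hard for some $\delta$ (Arora et al., 1998). Randomized Gap-ETH implies that, for some $\delta$, it has no randomized $2^{o(m)}$-time algorithm (Dinur, 2016; Manurangsi and Raghavendra, 2017).

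## 3 Algorithms

### 3.1 Robust planning

Let $n_h(s,a)$ and $n_h(s,a,s')$ be the counts in the dataset. Let $\mathcal C$ contain all kernels $P'$ such that
$$\Big|\sqrt{n_h(s,a)P'_h(s'|s,a)}-\sqrt{n_h(s,a,s')}\Big|\le2\sqrt\iota\quad\text{for all }h,s,a,s'.$$
For a policy class $\Pi$, robust planning returns
$$\widehat\pi\in\arg\min_{\pi\in\Pi}\max_{P'\in\mathcal C}f(V^\pi_{P'}).\tag{1}$$
With one objective and no constraint, robust dynamic programming solves (1) in polynomial time (Iyengar, 2005).

### 3.2 Sketched dual iteration

Our second algorithm has an integer parameter $k\ge1$. It uses only policies whose return variance is roughly $B^2/k$ or less. Their values are so predictable that only one dual iteration in $k$ needs fresh data. This lets us run $k$ times as many iterations on the same dataset.

**Sketching the return.** To control variance, the policy remembers an approximation of its return. The first construction behind the next lemma is a sequential form of Maurey's sampling argument (Pisier, 1981).

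**Lemma 1 (Return sketch).** *There is a randomized memory, updated after each action, with at most*
$$M=\min\{(SAH+1)^k,\ (Hk+1)^D\}$$
*states. Its final state determines a vector $\widetilde X\in[0,H]^D$ with $\mathbb E\|\widetilde X-X\|^2\le4B^2/k$ under every policy, including policies that observe the memory.*

*Proof of Lemma 1.* The proof is in Appendix B.4. ∎

Let $\mathcal Z$ be the set of possible values of $\widetilde X$.

**Pruning the model.** Split the data into two halves of $n=\lfloor N/2\rfloor$ trajectories, and let counts refer to the first half. Set $\tau=100H^2\iota$. A transition is *kept* if $n_h(s,a,s')\ge\tau$.

The pruned model gives each kept transition probability $n_h(s,a,s')/n_h(s,a)$ and stops the episode with the remaining probability. Hats denote quantities in this model. Let $\mathcal E$ be the event that an episode completes using only kept transitions, and set $\bar\mu_h(s,a)=(n_h(s,a)+\tau)/n$.

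**Planning.** Put $\Lambda=1+\rho$ and $\gamma=\Lambda B/(NH)$. Given $\|\theta\|\le\Lambda$, augment the state with the sketch and the partial sums of $Y=\sum_h\lceil\theta^\top c_h/\gamma\rceil$. The routine $\mathrm{Plan}(\theta)$ finds the least integer $t\in[-NH,NH]$ for which some policy $\pi$ and some $z\in\mathcal Z$ satisfy
$$\widehat\mu^\pi_h\le4\varsigma\bar\mu_h\ \ \forall h,\qquad \widehat{\mathbb E}_\pi\big[\|\widetilde X-z\|^2\mathbb 1_{\mathcal E}\big]\le\frac{32B^2}{k},\qquad \widehat{\Pr}_\pi(\mathcal E,\,Y>t)=0.\tag{2}$$
It returns $(\pi,z)$, or an arbitrary pair if none exists.

For fixed $(t,z)$, (2) is a linear program in the augmented visitation measure. The visitation measure of any history-dependent policy is attained by a policy that is Markov in the augmented state (Altman, 1999). Mannor and Tsitsiklis (2011) use similar programs for scalar returns.

**Replay.** To replay a policy, answer each of its moves $(h,s,a)$ with the next unused successor recorded at $(h,s,a)$ in the second half of the data, as in Mandel et al. (2016). Abort without reading if $(h,s,a)$ has no kept transition. Abort also if no record remains or the transition read is not kept.

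**Algorithm 1 (Sketched dual iteration).** Set $\theta_1=0$ and $K=\lfloor kn/(400\varsigma)\rfloor$. For $j=1,\dots,K$:

1. Compute $(\pi_j,z_j)=\mathrm{Plan}(\theta_j)$ and set $G_j=z_j$.
2. With probability $1/k$, replay $\pi_j$. If the replay completes with return $X_j$, reset $G_j=z_j+k(X_j-z_j)$.
3. Compute $y_j\in\arg\max_{y\in[0,H]^D}\{\theta_j^\top y-f(y)\}$.
4. Let $\theta_{j+1}$ be the projection of $\theta_j+\frac{\Lambda}{B\sqrt K}(G_j-y_j)$ onto the ball of radius $\Lambda$.

Output the uniform mixture of $\pi_1,\dots,\pi_K$, or any policy if $K=0$.

Step 3 is a conjugate subgradient oracle of the kind PEDI uses. We count its calls and the real arithmetic on dual variables at unit cost.

## 4 Theoretical results

### 4.1 What the data allow

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\Pi\ni\pi^*$ be the class of all policies or of all Markov policies. With probability at least $1-1/N$, the policy (1) satisfies*
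$$\mathrm{Err}(\widehat\pi)\le(1+\rho)(2\sigma\kappa+B\kappa^2),\qquad\kappa^2=34\varsigma S^2AH^2\iota/N.$$

*Proof of Theorem 1.* The proof is in Appendix B.1. ∎

### 4.2 Computational lower bounds

The next two theorems are unconditional reductions. Fix $\delta$. The constants $c_0,C_0>0$ depend only on $\delta$. In both theorems, $A=3$, $\rho=3$, $\varsigma\ge200$ is an integer, and $N\ge C_0\varsigma m^6$.

**Theorem 2 (Markov mixtures).** *Let $D=2$, $H\ge8$, $S=3m+2$, $g(x)=x_1$ and $\mathcal W^*=\{x:x_2\le H/2\}$. Suppose a learner with running time $T$ outputs Markov mixtures and satisfies*
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\le c_0H\sqrt{\varsigma/N}$$
*on every such zero-variance instance with a Markov witness. Then $\mathrm{Gap3SAT}(m,\delta)$ can be solved with one-sided error in time $\mathrm{poly}(T,H,D,N)$.*

**Theorem 3 (Arbitrary policies).** *Let $H\ge12m$, let $D\ge6m$ be a power of two, and let $\mathcal W^*=\mathbb R^D$. The same conclusion holds if a learner with running time $T$ and unrestricted output satisfies either of the following.*

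*(a) $\mathbb E\,\mathrm{Err}(\widehat\pi)\le c_0H\sqrt{D\varsigma/(mN)}$ on every such zero-variance instance with $S=5$.*

*(b) $\mathbb E\,\mathrm{Err}(\widehat\pi)\le(c_0/m)H\sqrt{D\varsigma/N}$ on every such zero-variance instance with a Markov witness and $S=5(3m+1)$.*

*Proof of Theorems 2 and 3.* Appendix A constructs the instances, and Appendix B.2 gives the reduction. ∎

**Corollary 1.** *Unless NP = RP, there is no $\epsilon>0$ and no polynomial-time learner such that*
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\le\mathrm{poly}(S,A,H,D,\varsigma,\rho)\big(\sigma N^{-1/2}+N^{-1/2-\epsilon}\big)$$
*whenever Assumptions 1 and 2 hold with a deterministic Markov $\pi^*$. For learners that output Markov mixtures, this remains true with $D=2$, $H=8$, a linear objective and one linear constraint.*

*Proof of Corollary 1.* Apply Theorem 3(b) with $H=12m$ and $D<12m$, or Theorem 2 with $H=8$. Take $\varsigma=200$ and let $N$ be a sufficiently large fixed power of $m$. ∎

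Since $\mathrm{Err}\le\Lambda B$, the corollary also excludes the same guarantee holding with probability $1-1/N$.

### 4.3 A matching upper bound

**Theorem 4.** *On every zero-variance instance, Algorithm 1 runs in time $\mathrm{poly}(S,A,H,D,N,k,M)$ and satisfies*
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\le C(1+\rho)H\sqrt D\left(\sqrt{\frac{\varsigma}{kN}}+\frac{\varsigma S^2AH^3\iota}{N}\right),$$
*where $C$ is an absolute constant.*

*Proof of Theorem 4.* The proof is in Appendix B.3. ∎

For fixed $D$, taking $k=N$ gives error $\widetilde O(1/N)$ in polynomial time. The restriction on the output in Theorem 2 is therefore necessary.

**Corollary 2 (Time–sample tradeoff).** *Let $H,D,\varsigma,N\le2^{o(k)}$ be computable in time $\mathrm{poly}(k)$ and satisfy the conditions of Theorem 3 with $m=k$. Consider zero-variance instances with these parameters and $S=5$, $A=\rho=3$.*

*(i) Under randomized Gap-ETH, every learner with running time $2^{o(k)}$ has worst-case expected error above $c_0H\sqrt{D\varsigma/(kN)}$ for infinitely many $k$.*

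*(ii) If also $N\ge\varsigma kH^6\iota^2$, Algorithm 1 has running time $2^{O(k\log H)}$ and expected error $O(H\sqrt{D\varsigma/(kN)})$.*

*Proof of Corollary 2.* Part (i) follows from Theorem 3(a). For part (ii), the condition on $N$ makes the second term in Theorem 4 at most a constant times the first. ∎

## 5 Conclusion

The $N^{-1/2}$ rate of PEDI is statistically unnecessary on zero-variance instances. Yet, unless NP = RP, no polynomial-time learner improves its exponent with a polynomial prefactor. Under Gap-ETH, Corollary 2 quantifies what further computation buys, up to a constant in the error and a factor $\log H$ in the exponent of the running time.

Two questions remain. If the witness must be Markov, our bounds leave the dependence of the error on $k$ between $1/k$ and $1/\sqrt k$. We also have not extended Theorem 4 to $\sigma>0$ or to unknown $\varsigma$.

## References

- Altman (1999). *Constrained Markov Decision Processes.*
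- Arora, Lund, Motwani, Sudan and Szegedy (1998). Proof verification and the hardness of approximation problems. *JACM.*
- Chen, Zhang and Wen (2022). A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147.
- Decatur, Goldreich and Ron (1999). Computational sample complexity. *SIAM J. Comput.*
- Dinur (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC.
- Iyengar (2005). Robust dynamic programming. *Math. Oper. Res.*
- Jin, Yang and Wang (2021). Is pessimism provably efficient for offline RL? ICML.
- Kane, Liu, Lovett and Mahajan (2022). Computational-statistical gaps in reinforcement learning. COLT.
- Latała and Oleszkiewicz (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Math.*
- Mandel, Liu, Brunskill and Popović (2016). Offline evaluation of online reinforcement learning algorithms. AAAI.
- Mannor and Tsitsiklis (2011). Mean-variance optimization in Markov decision processes. arXiv:1104.5601.
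- Manurangsi and Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. ICALP.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.*
- Wang, Zhou, Lui and Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- Wu, Zhang, Yang and Wang (2021). Offline constrained multi-objective reinforcement learning via pessimistic dual value iteration. NeurIPS.
- Yin and Wang (2021). Towards instance-optimal offline reinforcement learning with pessimism. arXiv:2110.08695.
- Yu, Tian, Zhang and Sra (2021). Provably efficient algorithms for multi-objective competitive RL. arXiv:2102.03192.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.
- Zuo, Stradi, Xue and Vakili (2026). Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520.

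## A The hard instances

Fix a formula with $m$ clauses of three literals each. We may assume that every variable occurs. We may also assume that both signs of literal occur, since otherwise the formula is trivially satisfiable.

Each literal occurrence $o\in[m]\times[3]$ has a coin with heads probability $p_o\in[p_0/2,2p_0]$. The vector $p$ is the only unknown. Each coin is tossed at most once per episode, and the next state reveals the outcome. Hence $V^\pi(p)$ is affine in each coordinate of $p$. Let $\nabla_o^\pi$ be its derivative in $p_o$ at $p=p_0\mathbf 1$.

A step with *tilt* $u\in[-1,1]^D$ has cost $(\mathbf 1+u)/2$. Unspecified tilts are zero, and episodes are padded to length $H$. Put $v=(H/2)\mathbf 1$.

At the first step, one action *enters* and the other two *quit*. Quitting has tilt $\mathbf 1$ at all $H$ steps. Let $q^\pi$ be the probability that $\pi$ quits. Wherever fewer than three options are described, the remaining actions duplicate one of them.

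The behavior policy enters with probability $200/\varsigma$ and afterwards acts uniformly. Let $\nu$ bound the probability that it tosses a given coin. We use three constructions.

| Construction | Used for | $p_0$ | $\nu$ |
|---|---|---|---|
| I | Theorem 2 | $\delta/8$ | $200/(\varsigma m)$ |
| II | Theorem 3(a) | $\delta/8$ | $200/\varsigma$ |
| III | Theorem 3(b) | $\delta/(8m)$ | $200/\varsigma$ |

**Lemma 2.** *Let $\lambda=1/(48m)$. Each construction has the following properties.*

*(i) If the formula is satisfiable, the instance has zero variance, with a Markov witness in I and III. Moreover, every policy satisfies*
$$\sqrt2\,\mathrm{Err}(\pi)\ge\|V^\pi(p)-v\|\ge q^\pi B/2.\tag{3}$$

*(ii) Let $\pi$ be a Markov mixture in I, or any policy in II and III. There are numbers $w_o^\pi\in[0,1]$, independent of $p$, with $\|\nabla_o^\pi\|\ge\lambda Bw_o^\pi$. One run of $\pi$ yields an assignment whose expected fraction of violated clauses is at most*
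$$q^\pi+\frac\delta8+\frac1m\sum_ow_o^\pi.\tag{4}$$

*Proof of Lemma 2.* We begin with two facts common to the constructions. After entering, every tilt will have the form $(x,-x)$. Therefore
$$V^\pi-v=\alpha\mathbf 1+(y,-y),\qquad\alpha=q^\pi H/2,\quad y\in\mathbb R^{D/2}.\tag{5}$$
The two terms are orthogonal, which gives the second inequality in (3).

For coverage, condition on entering. It suffices to show that the witness visits each state at each step with at most 54 times the behavior probability. Then $\mu_h^*\le54\cdot3\cdot(\varsigma/200)\mu_h\le\varsigma\mu_h$.

**Construction I.** Let $u=(1,-1)$ and $L=\lfloor(H-3)/2\rfloor\ge H/4$. Let $\mathrm{sgn}(o)$ be $+1$ for an unnegated literal and $-1$ otherwise.

Entering leads to a uniformly random clause. There the policy selects an occurrence $o$, whose coin is tossed. On heads, nothing more happens. On tails, the episode spends $L$ steps with tilt $-\mathrm{sgn}(o)u$ and then reaches a state labeled only by the variable of $o$. The policy chooses a truth value $b\in\{\pm1\}$, and $L$ steps with tilt $bu$ follow. At most $3m+2$ states are needed at any step.

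After entering, the return is $v$ unless the coin is tails and $b$ makes $o$ false. In that case it is $v-L\,\mathrm{sgn}(o)u$. A satisfying assignment, together with a true literal for each clause, thus gives a deterministic Markov policy with constant return $v$. An episode involves at most two choices after entering, so the state ratio is at most 9.

By (5), $g(V^\pi)-g(v)=\alpha+y$ and $\mathrm{Violation}(\pi)=(\alpha-y)_+$. Since $\alpha\ge0$, the former is at least the negative of the latter. Hence $v$ is optimal and Assumption 1 holds. Also,
$$\mathrm{Err}(\pi)=\alpha+y+3(\alpha-y)_+\ge\alpha+|y|\ge\|V^\pi-v\|/\sqrt2.$$

For (ii), draw a table from $\pi$ and read its actions at the variable states. Let $w_o^\pi$ be the probability that the table enters, selects $o$, and makes $o$ false. Then
$$V^\pi(p)=v+\alpha\mathbf 1-\frac Lm\sum_o(1-p_o)\,\mathrm{sgn}(o)\,w_o^\pi u,$$
so $\|\nabla_o^\pi\|\ge Bw_o^\pi/(4m)$. The selected literal of a violated clause is false, which proves (4).

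**Construction II.** Let $g(x)=\|(x-v)_+\|$, which is convex, nondecreasing and 1-Lipschitz. Let $L=\lfloor H/(12m)\rfloor\ge H/(24m)$. Assign distinct rows $e_o$ of a Hadamard matrix of order $D/2$ to the occurrences, and put $u_o=(e_o,-e_o)$. These vectors are orthogonal and have norm $\sqrt D$.

After entering, the episode has two phases.

1. For each clause in turn, the policy selects an occurrence $o$, whose coin is tossed. Tails creates a *debt*: $L$ steps with tilt $-u_o$. Heads gives $L$ steps with zero tilt.
2. For each variable in turn, the policy chooses a truth value. Then, for each occurrence $o$ of that variable, it may *repay* by spending $L$ steps with tilt $u_o$, but only if the chosen value makes $o$ true. Otherwise those $L$ steps have zero tilt.

This takes at most $1+7m+4mL\le H$ steps. The time index identifies the current clause or occurrence. In the first phase, the state stores which of three debts, if any, is being incurred. In the second, it stores the truth value and a repayment flag. With the quit state, five states suffice.

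Let $I_o$ and $R_o$ indicate debt and repayment. After entering,
$$X-v=\frac L2\sum_o(R_o-I_o)u_o.$$
The witness selects true literals, follows a satisfying assignment, and repays exactly its debts. Its return is $v$, which is optimal because $g\ge0$. The state ratio is at most 3 in the first phase. In the second phase, every reachable state has behavior probability at least $1/9$. Assumption 1 is immediate, and (5) gives
$$\mathrm{Err}(\pi)^2\ge\sum_i(\alpha+|y_i|)^2\ge\|V^\pi-v\|^2/2.$$

For (ii), run $\pi$ in the model $p=p_0\mathbf 1$ and record its truth values, using any assignment if it quits. Let $C_o$ be the event that coin $o$ is tossed, and set
$$w_o^\pi=\Pr(C_o,\ \text{tails},\ o\text{ is made false}).$$
With $F=R_o-I_o$,
$$\frac{\partial\,\mathbb EF}{\partial p_o}=\Pr(C_o)\big(\mathbb E[F\mid C_o,\text{heads}]-\mathbb E[F\mid C_o,\text{tails}]\big).$$
On heads, $F\ge0$. On tails, $F\le-\mathbb 1\{o\text{ is made false}\}$. The derivative is therefore at least $w_o^\pi$, however the policy uses its history. Projecting onto $u_o$ gives
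$$\|\nabla_o^\pi\|\ge\tfrac12L\sqrt D\,w_o^\pi\ge\lambda Bw_o^\pi.$$
After entering, a violated clause either had heads or triggers one of the events defining $w_o^\pi$. Heads has probability $\delta/8$, so (4) follows.

**Construction III.** Add an initially empty register to the state of Construction II. At the first heads, the register stores that occurrence. From then on no coins are tossed, and every selection creates a debt. There are at most $5(3m+1)$ states.

The register identifies the only debt that was waived, so the witness is now deterministic and Markov. Whatever the choices, the register stays empty with probability at least $1-2mp_0\ge1/2$. The behavior policy sets it to $o$ with probability at least $p_o/6$, while any policy does so with probability at most $p_o$. The state ratio is thus at most $6\cdot9=54$.

The proofs of (3) and of the derivative bound are unchanged. In the decoding run, some heads occurs with probability at most $mp_0=\delta/8$. Otherwise, after entering, every selected coin is tossed and is tails. This gives (4). ∎

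**Remark 1 (Nonsingularity).** The instances also satisfy the geometric condition of Wu et al. In II and III there is no constraint. In I, the achievable values form a triangle with apex $(H,H)$ and with $v$ inside its base. Its outer normals meet the normal of $\mathcal W^*$ at angles of at most $3\pi/4$, and $2/\sin(3\pi/4)<3$.

## B Proofs for Section 4

We use the following concentration bound throughout. Its proof is in Appendix B.4.

**Lemma 3.** *A binomial count $J$ satisfies $|\sqrt J-\sqrt{\mathbb EJ}|\le\sqrt\iota$ with probability at least $1-2e^{-\iota}$. In that case $\mathbb EJ\le2(J+\iota)$ and $J\le2(\mathbb EJ+\iota)$.*

### B.1 Proof of Theorem 1

With probability at least $1-1/N$, Lemma 3 holds for all pair and transition counts. Then $P\in\mathcal C$.

Fix $P'\in\mathcal C$ and write $\Delta=\sqrt{P'_h(s'|s,a)}-\sqrt{P_h(s'|s,a)}$. We have $n_h(s,a)\Delta^2\le16\iota$ and $\Delta^2\le1$. Hence
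$$N\mu_h(s,a)\Delta^2\le2(n_h(s,a)+\iota)\Delta^2\le34\iota.$$

Let $Q$ and $Q'$ be the trajectory laws of $\pi^*$ under $P$ and $P'$. Interpolate by the laws $Q_h$ that use $P$ before step $h$ and $P'$ from step $h$ on. Consecutive laws differ in one kernel, so
$$\|\sqrt{Q_h}-\sqrt{Q_{h+1}}\|^2=\sum_{s,a,s'}\mu_h^*(s,a)\Delta^2\le\kappa^2/H^2.$$
Thus $\|\sqrt{Q'}-\sqrt Q\|\le\kappa$. Now sum the identity
$$Q'-Q=(\sqrt{Q'}-\sqrt Q)^2+2\sqrt Q(\sqrt{Q'}-\sqrt Q)$$
against $X-V^*$. Cauchy–Schwarz gives $\|V^{\pi^*}_{P'}-V^*\|\le B\kappa^2+2\sigma\kappa$.

Finally, $f(V^{\widehat\pi})\le\max_{P'\in\mathcal C}f(V_{P'}^{\pi^*})$, and $f$ is $(1+\rho)$-Lipschitz. ∎

### B.2 Proof of Theorems 2 and 3

Choose a power of two $\eta$ with
$$\frac{\delta}{200}\sqrt{\frac{p_0}{\nu N}}\le\eta\le\frac{\delta}{100}\sqrt{\frac{p_0}{\nu N}}.$$
In every construction, $p_0/\nu\le\varsigma m$. Since $N\ge C_0\varsigma m^6$, a large enough $C_0$ ensures
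$$\eta\le\min\Big\{\frac{p_0}2,\ \frac{\delta\lambda}{450m^{3/2}}\Big\}.\tag{6}$$

The reduction draws independent uniform signs $\xi_o$ and sets $p_o=p_0+\eta\xi_o$. It simulates $N$ trajectories, runs the learner, and extracts an assignment by Lemma 2(ii). It accepts if this assignment violates fewer than $\delta m$ clauses, and rejects otherwise or if a time limit is exceeded.

This takes time $\mathrm{poly}(T,H,D,N)$ and never accepts a no-instance. The next lemma, proved in Appendix B.4, handles yes-instances.

**Lemma 4 (Accuracy forces insensitivity).** *If the formula is satisfiable, then, averaging over $\xi$, the data and the learner,*
$$\frac1m\sum_o\mathbb Ew_o^{\widehat\pi}\le0.19\,\delta+\frac{7\,\mathbb E\,\mathrm{Err}(\widehat\pi)}{\eta\lambda B\sqrt m}.$$

Suppose that
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\le\delta\eta\lambda B\sqrt m/100.\tag{7}$$
By (3), $\mathbb Eq^{\widehat\pi}\le0.03\delta$. By (4) and Lemma 4, the expected fraction of violated clauses is at most
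$$(0.03+0.125+0.19+0.07)\delta<\delta/2.$$
Markov's inequality shows that the reduction accepts with probability above $1/2$.

The right side of (7) is at least a $\delta$-dependent constant times $B\sqrt{p_0/(m\nu N)}$. For Constructions I, II and III, this has order
$$H\sqrt{\varsigma/N},\qquad B\sqrt{\varsigma/(mN)},\qquad (B/m)\sqrt{\varsigma/N},$$
respectively. For small enough $c_0$, the hypothesis of each theorem therefore implies (7). ∎

### B.3 Proof of Theorem 4

The algorithm solves at most $KM(2NH+1)$ linear programs, each of size polynomial in the stated parameters. If $K=0$, the error bound follows from $\mathrm{Err}\le\Lambda B$. Otherwise $K\ge kn/(800\varsigma)$.

Condition on a first half for which Lemma 3 holds for all pair and transition counts. For a policy in the true model, let $\mu_h^\circ(s,a)$ be the probability of reaching $(h,s,a)$ through kept transitions only. Put $\beta=64\varsigma S^2AH\tau/n$. The next lemma is proved in Appendix B.4.

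**Lemma 5 (Planning guarantee).** *For every $\|\theta\|\le\Lambda$, the pair $(\pi,z)=\mathrm{Plan}(\theta)$ satisfies the following in the true model.*

*(i) $\mu_h^\circ\le16\varsigma(\mu_h+\tau/n)$ and $\Pr_\pi(\mathcal E^c)\le\beta$.*

*(ii) $\mathbb E_\pi[\|X-z\|^2\mathbb 1_{\mathcal E}]\le136B^2/k$.*

*(iii) $\theta^\top(X-V^*)\le\Lambda B/N$ almost surely on $\mathcal E$.*

**Replay does not exhaust the data.** Attach to each $(h,s,a)$ an independent infinite list of samples from $P_h(\cdot|s,a)$. Generate the second half of the dataset by reading these lists in order. Consider an ideal run of Algorithm 1 that reads the same lists without limit. Given its past, each replay is a fresh episode, stopped as soon as $\mathcal E$ is ruled out. The real and ideal runs agree unless the ideal run reads beyond the recorded part of a list.

A list is read only if its pair has a kept transition. For such a pair, with $\mu=\mu_h(s,a)$,
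$$n\mu\ge(\sqrt\tau-\sqrt\iota)^2\ge0.81\tau.$$
Thus $\mu_h^\circ(s,a)\le40\varsigma\mu$. By Lemma 3, at least $n\mu/2$ entries are recorded, except with probability $2e^{-\iota}$.

Each iteration reads this list at most once, with conditional probability at most $40\varsigma\mu/k$. These bounds sum to at most $n\mu/10$. Exponential Markov's inequality gives
$$\Pr(\text{reads}>n\mu/2)\le\exp\big((e-1)n\mu/10-n\mu/2\big)\le e^{-\iota}.$$
All failures, including those of the first half, have total probability at most $7S^2AHe^{-\iota}\le1/N$. They add at most $\Lambda B/N$ to the expected error. It remains to analyze the ideal run.

**The dual iteration.** Let $\mathbb E_j$ condition on the past before step 2 of iteration $j$. Then
$$\mathbb E_jG_j=\mathbb E_{\pi_j}[X\mathbb 1_{\mathcal E}+z_j\mathbb 1_{\mathcal E^c}].$$
Lemma 5 gives
$$\|\mathbb E_jG_j-V^{\pi_j}\|\le\beta B,\qquad \theta_j^\top(\mathbb E_jG_j-V^*)\le\Lambda B(\beta+1/N),\qquad \mathbb E_j\|G_j-z_j\|^2\le136B^2.\tag{8}$$
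In particular, $\mathbb E\|G_j-y_j\|^2\le274B^2$.

Let $\bar G$ and $\bar y$ denote averages over $j$. Projected gradient ascent from $0$ with step size $\zeta$ on the ball of radius $\Lambda$ has regret at most $\Lambda^2/(2\zeta)+\frac\zeta2\sum_j\|G_j-y_j\|^2$ (Zinkevich, 2003). Hence
$$\Lambda\,\mathbb E\|\bar G-\bar y\|\le\frac1K\sum_j\mathbb E\,\theta_j^\top(G_j-y_j)+\frac{138\Lambda B}{\sqrt K}.\tag{9}$$
By convexity and the definition of $y_j$,
$$f(\bar y)-f(V^*)\le\frac1K\sum_j\theta_j^\top(y_j-V^*).\tag{10}$$
Orthogonality of martingale differences and (8) give
$$\mathbb E\|V^{\widehat\pi}-\bar G\|\le12B/\sqrt K+\beta B.\tag{11}$$
Since $f(V^{\widehat\pi})\le f(\bar y)+\Lambda\|\bar G-\bar y\|+\Lambda\|V^{\widehat\pi}-\bar G\|$, inequalities (8)–(11) yield
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\le\Lambda B\big(150/\sqrt K+2\beta+1/N\big).$$
Substituting the values of $K$ and $\beta$ proves the theorem. ∎

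### B.4 Supporting lemmas and proofs

#### B.4.1 Proof of Lemma 1

We give two sketches and use the smaller one.

For the first, if $k\ge H$, store the whole trajectory. Otherwise, after each action, mark the step with a fresh coin of probability $r=k/H$. Store the first $k$ marked triples $(h,s,a)$, and let $\widetilde X$ be the sum of their costs divided by $r$. This uses at most $(SAH+1)^k$ memory states, and $\widetilde X\in[0,H]^D$.

Let $X'$ be defined in the same way from all marked steps. Each coin is drawn after its cost is determined, so $X'-X$ is a sum of martingale differences. Hence $\mathbb E\|X'-X\|^2\le HD/r=B^2/k$. The number $J$ of marks is binomial with mean $k$, so
$$\mathbb E\|X'-\widetilde X\|^2\le Dr^{-2}\,\mathbb E(J-k)_+^2\le B^2/k.$$
Together these give $\mathbb E\|\widetilde X-X\|^2\le4B^2/k$.

For the second sketch, round each cost coordinate down to a multiple of $1/k$ and store the running sum. This uses at most $(Hk+1)^D$ states and has error at most $B/k$. ∎

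#### B.4.2 Proof of Lemma 3

Combine the binomial Chernoff bound in relative-entropy form with $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Each tail has probability at most $e^{-\iota}$. The remaining claims follow by squaring. ∎

#### B.4.3 Proof of Lemma 4

The prior is the hypercube prior of Assouad's method. The likelihood factors over the coins, so the signs remain independent given the data. Let $\bar\xi_o$ be their posterior means.

Fix all signs except $\xi_o$. By the chain rule, the KL divergence between the two resulting data laws is at most
$$N\nu\,\mathrm{kl}(p_0+\eta,p_0-\eta)\le16N\nu\eta^2/p_0\le16(\delta/100)^2.$$
The quantity $\mathbb E|\bar\xi_o|$ equals the total variation distance between the data laws given $\xi_o=1$ and $\xi_o=-1$. Pinsker's inequality and convexity therefore give
$$\mathbb E\bar\xi_o^2\le\mathbb E|\bar\xi_o|\le0.03\delta.\tag{12}$$

Now condition on the data and the learner's randomness. This fixes $\widehat\pi$, so we omit it from the notation.

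The function $V(p)$ is multi-affine and maps $[0,1]^{3m}$ into $[0,H]^D$. Its pure second derivatives vanish. Each mixed second derivative is an alternating sum of four values, so it has norm at most $2B$. Taylor's theorem gives
$$\Big\|V(p_0\mathbf 1+\eta\xi)-V(p_0\mathbf 1)-\eta\sum_o\xi_o\nabla_o\Big\|\le9m^2\eta^2B.$$
Let $\xi'$ be an independent posterior draw. By the triangle inequality,
$$2\,\mathbb E\|V(p)-v\|\ge\eta\,\mathbb E\Big\|\sum_o(\xi_o-\xi_o')\nabla_o\Big\|-18m^2\eta^2B.\tag{13}$$

Put $J_o=\mathbb 1\{\xi_o\ne\xi'_o\}$, whose mean is $(1-\bar\xi_o^2)/2$. Given these indicators, the nonzero differences are independent and uniform on $\{\pm2\}$.

For independent uniform signs $\varepsilon_i$ and Euclidean vectors $x_i$, the Khinchin–Kahane inequality states that $\mathbb E\|\sum_i\varepsilon_ix_i\|\ge(\frac12\sum_i\|x_i\|^2)^{1/2}$ (Latała and Oleszkiewicz, 1994). With Cauchy–Schwarz and Lemma 2(ii), it gives
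$$\mathbb E\Big\|\sum_o(\xi_o-\xi_o')\nabla_o\Big\|\ge\sqrt{\frac2{3m}}\sum_o\mathbb E[J_o]\,\|\nabla_o\|\ge\frac{\lambda B}{\sqrt{6m}}\sum_o(w_o-\bar\xi_o^2).$$
The last step uses $w_o\le1$.

Insert this into (13), remove the conditioning, and apply (3) and (12). The result is
$$\frac1m\sum_o\mathbb Ew_o\le0.09\delta+\frac{7\,\mathbb E\,\mathrm{Err}}{\eta\lambda B\sqrt m}+\frac{45m^{3/2}\eta}{\lambda}.$$
By (6), the last term is at most $0.1\delta$. ∎

#### B.4.4 Proof of Lemma 5

**Comparing the two models.** Put $x=1/(10H)$. For a kept transition, and for its state-action pair, Lemma 3 places $\sqrt{\text{mean}/\text{count}}$ in $[1-x,1+x]$. The true and pruned transition probabilities thus agree within a factor $(\frac{1+x}{1-x})^2$.

Since $(\frac{1+x}{1-x})^{2H}<2$, every history using only kept transitions has the same probability in the two models up to a factor 2. This holds under every policy. Lemma 3 also gives
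$$\mu_h\le2\bar\mu_h,\qquad\bar\mu_h\le2\mu_h+2\tau/n.$$
By the definition of the counter,
$$\theta^\top X\le\gamma Y\le\theta^\top X+\Lambda B/N.\tag{14}$$

**The witness is feasible.** Its pruned visitation measure is at most $2\mu_h^*\le4\varsigma\bar\mu_h$. Its return is $V^*$ almost surely, so Lemma 1 provides $z\in\mathcal Z$ with $\|z-V^*\|^2\le4B^2/k$. Therefore $\mathbb E_{\pi^*}\|\widetilde X-z\|^2\le16B^2/k$, and the second constraint in (2) follows by comparison.

By (14), the third constraint holds for an admissible $t$ with $\gamma t\le\theta^\top V^*+\Lambda B/N$. The least feasible $t$ obeys the same inequality.

**Properties of the solution.** The third constraint, the comparison and (14) give (iii). The second constraint and Lemma 1 give
$$\mathbb E_\pi[\|X-z\|^2\mathbb 1_{\mathcal E}]\le2\cdot64B^2/k+2\cdot4B^2/k,$$
which is (ii).

The first constraint gives $\mu_h^\circ\le8\varsigma\bar\mu_h\le16\varsigma(\mu_h+\tau/n)$. A transition that is not kept satisfies
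$$n\mu_h(s,a)P_h(s'|s,a)\le2(\tau+\iota)\le3\tau.$$
Summing over the first such transition in an episode,
$$\Pr_\pi(\mathcal E^c)=\sum_{\text{not kept}}\mu_h^\circ(s,a)P_h(s'|s,a)\le16\varsigma S^2AH\cdot\frac{4\tau}{n}=\beta.$$
This proves (i). ∎
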